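\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\tm}{\mathsf{Time}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{Is Restarting Optimal?\\ Strongly Convex Optimization in a General Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ws21} conjectured that restarting an optimal method for convex objectives always gives an optimal method for strongly convex ones. When the norm is not Euclidean, the known bounds leave polynomial gaps. We close these gaps, up to logarithmic factors, for the operator norm on wide matrices and in the worst case over norms. Smooth problems with condition number $\kappa$ require $\kappa\log\frac1\epsilon$ iterations, so gradient descent cannot be accelerated. Gradient noise costs $\kappa$ times as many queries as in Euclidean space. For Lipschitz problems the optimal rate is $T^{-2/3}$ instead of $T^{-1}$. Restarting attains all three rates, and the lower bounds hold for randomized algorithms with any minibatch size. For the sample complexity of learning with smooth losses, in contrast, the conjecture is false: restarting can waste a factor of $\kappa$.
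\end{abstract}

\section{Introduction}

Three rates summarize strongly convex optimization in Euclidean space. A $\lambda$-strongly convex objective can be minimized to accuracy $\epsilon$ with $\sqrt{\kappa}\log\frac1\epsilon$ gradients if it is $\kappa\lambda$-smooth, and with $\frac{G^2}{\lambda\epsilon}$ subgradients if it is $G$-Lipschitz. Noise of variance $\sigma^2$ adds $\frac{\sigma^2}{\lambda\epsilon}$ queries. Each rate is optimal, and each can be obtained by periodically restarting a method for convex objectives. \citet{ws21} formulated restarting as a reduction that works with an arbitrary measure of distance, and they conjectured that it always preserves optimality.

In Euclidean space the conjecture is mainly about a logarithmic factor. Adding $\frac\lambda2\nrm{w}_2^2$ to a hard convex instance gives a strongly convex instance that is about as hard as one stage of the restart scheme.

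In other norms this argument fails. Consider the operator norm on matrices, which underlies several recent optimizers for neural networks \citep{bn24}. Convex optimization is slow in this norm because every strongly convex regularizer is large somewhere on the unit ball. Restarting inherits the slowdown, but for the same reason, regularizing a hard convex instance destroys its hardness. One might well expect restarting to be wasteful here, since a strongly convex objective is itself a regularizer that is small at the solution. Indeed, empirical risk minimization with strongly convex losses has the same guarantee in every norm \citep{ssss09}.

We show that an algorithm that queries the objective cannot use this hidden regularizer, while an algorithm that can differentiate each sample twice can.

\subsubsection*{Our contributions}
In Section \ref{sec:chain}, we construct a function of $M$ variables that reveals one coordinate per query and has condition number $O(M\log^3M)$ in $\ell_\infty$. Regularized versions of the usual constructions have condition number about $M^2$.

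In Section \ref{sec:oracle}, we use this function to determine the oracle complexity of strongly convex optimization. The table gives the results, ignoring factors logarithmic in $\kappa$ or $G^2/(\lambda\epsilon)$. The distortion $\Gamma$ is defined in Section \ref{sec:setting}. For the operator norm on wide matrices it is the number of rows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
 & Euclidean & Distortion $\Gamma$ & Worst norm\\
\hline
Smooth & $\sqrt\kappa\log\frac1\epsilon$ & $\sqrt{\Gamma\kappa}\log\frac1\epsilon$ & $\kappa\log\frac1\epsilon$\\
Cost of noise & $\frac{\sigma^2}{\lambda\epsilon}$ & $\frac{\Gamma\sigma^2}{\lambda\epsilon}$ & $\frac{\kappa\sigma^2}{\lambda\epsilon}$\\
Lipschitz & $\frac{G^2}{\lambda\epsilon}$ & $\min\big\{\frac{\Gamma G^2}{\lambda\epsilon},\big(\frac{G^2}{\lambda\epsilon}\big)^{3/2}\big\}$ & $\big(\frac{G^2}{\lambda\epsilon}\big)^{3/2}$\\
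\hline
\end{tabular}
\end{center}
Restarting attains every entry. We also show that the optimal power of $\kappa$ is $\frac{p}{p+2}$ in the Schatten-$p$ norm for every $p\ge2$.

In Section \ref{sec:samples}, we return to the smooth non-negative losses of \citet{ws21} and count samples. Their Euclidean statistical rate is attainable in every norm. In the operator norm, restarting any convex learning rule uses $\Omega(\Gamma)$ times as many samples, which disproves the conjecture in its general form.

\section{Setting and Background}\label{sec:setting}

We minimize a function $L$ over a closed convex set $W$ in a finite-dimensional space with norm $\nrm{\cdot}$ and dual norm $\nrm{\cdot}_*$. The set contains the origin and has non-empty interior, and the algorithm knows both $W$ and the norm. We write $w^*$ for a minimizer and $L^*=L(w^*)$. The letters $c$ and $C$ denote positive universal constants that may change between uses. The function $L$ is $\lambda$-strongly convex if
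\[
L(tw+(1-t)w')\le tL(w)+(1-t)L(w')-\tfrac\lambda2t(1-t)\nrm{w-w'}^2\qquad\text{for }t\in[0,1],
\]
and it is $H$-smooth if $\nrm{\nabla L(w)-\nabla L(w')}_*\le H\nrm{w-w'}$.

\begin{assumption}\label{as:smooth}
$L$ is $\lambda$-strongly convex and $H$-smooth, and $L(0)-L^*\le\Delta$. We write $\kappa=H/\lambda$.
\end{assumption}
\begin{assumption}\label{as:lip}
$L$ is $\lambda$-strongly convex and $G$-Lipschitz on $W$. We write $Q=G^2/(\lambda\epsilon)$.
\end{assumption}

A norm has \emph{distortion} at most $\Gamma$ if, in suitable coordinates,
\begin{equation}\label{eq:distortion}
\nrm{w}\le\nrm{w}_2\le\sqrt\Gamma\,\nrm{w}.
\end{equation}
Examples are $\ell_\infty$ on $\R^\Gamma$ and the operator norm on $\R^{\Gamma\times d}$, where $\nrm{\cdot}_2$ is the Frobenius norm. Under Assumption \ref{as:smooth} we may always take $\Gamma\le\kappa$: the Hessian exists at some point $w$, and $h\mapsto(h^\top\nabla^2L(w)h/\lambda)^{1/2}$ is a suitable Euclidean norm.

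An algorithm runs for $T$ iterations and may be randomized. In each iteration it submits $b$ points of $W$, which may coincide. It then outputs $\hat w\in W$, and its error is $\E L(\hat w)-L^*$. We consider two oracles. The \emph{local oracle} returns the germ of $L$ at each query, which includes its value, its subgradients and all derivatives that exist. The \emph{stochastic oracle} returns independent vectors $g$ with $\E g=\nabla L(w)$ and $\E\nrm{g-\nabla L(w)}_*^2\le\sigma^2$.

Suppose a method for convex objectives needs worst-case time $\tm(\epsilon,B)$ to reach error $\epsilon$ from a start within root-mean-square distance $B$ of a minimizer. For a parameter $\theta>1$, the reduction of \citet[Algorithm 2]{ws21} runs it repeatedly, for a total time of
\begin{equation}\label{eq:restart}
\sum_{t=1}^{\lceil\log_\theta(\Delta/\epsilon)\rceil}\tm\Big(\theta^{-t}\Delta,\ \sqrt{2\theta^{1-t}\Delta/\lambda}\Big),
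\end{equation}
and reaches error $\epsilon$ on $\lambda$-strongly convex objectives. The conjecture says that \eqref{eq:restart} is optimal whenever $\tm$ is.

For example, run the AC-SA method of \citet{lan12} in the coordinates \eqref{eq:distortion}. The smoothness constant and the variance do not increase, and the squared distance grows by a factor of at most $\Gamma$. So $\tm(\epsilon,B)\le C\big(\sqrt{\Gamma HB^2/\epsilon}+\Gamma\sigma^2B^2/(b\epsilon^2)\big)$, and \eqref{eq:restart} with $\theta=e$ gives
\begin{equation}\label{eq:upper}
T\le C\left(\sqrt{\Gamma\kappa}\,\Big\lceil\log\frac\Delta\epsilon\Big\rceil+\frac{\Gamma\sigma^2}{\lambda\epsilon b}\right).
\end{equation}
An optimal convex method can only make \eqref{eq:restart} smaller, so the conjecture holds wherever \eqref{eq:upper} is tight.

\subsection*{Related Work}

Restarting goes back to \citet{nn85}; see also \citet{rd20}. The multistage methods of \citet{gl13} and \citet{jn14} work in general norms. Their guarantees contain the growth constant of a prox-function, which is at most $\Gamma$ for a suitable choice. To our knowledge, no lower bound beyond the Euclidean rates was known under Assumption \ref{as:smooth} or \ref{as:lip}.

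The closest lower bounds are for objectives that are merely convex. \citet{gn15} proved that smooth convex optimization in the $\ell_p$ and Schatten-$p$ norms, $p\ge2$, requires about $(HB^2/\epsilon)^{p/(p+2)}$ queries, and \citet{dg20} treated randomized and parallel methods. \citet{dg24} study a smooth function plus a \emph{known} uniformly convex term, and \citet{dtab22} rule out acceleration of Bregman methods under relative smoothness. In our setting the objective is strongly convex, but the algorithm is not given a function that accounts for this.

Once we have our chain, we hide it by standard means. We use random rotations as in \citet{ws16} and \citet{cdhs20}, and an oracle that withholds the next coordinate with high probability as in \citet{acdfsw23} and \citet{wbss21}.

The method in Section \ref{sec:samples} is one epoch of streaming SVRG \citep{fgks15}, analyzed by a stability argument in the style of \citet{ssss09}. \citet{jp26} give instance-dependent guarantees for a related method in norms induced by an inner product.

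\section{A Well-Conditioned Chain}\label{sec:chain}

Lower bounds are usually built from a \emph{chain}, a function for which a query supported on the first $j-1$ coordinates reveals nothing beyond coordinate $j$. The convex chain of \citet{gn15} has length $M$, a solution with entries of size one, a constant initial gap, and $\ell_\infty$-smoothness about $M$.

It cannot be made well-conditioned by adding a regularizer chosen in advance. By the midpoint inequality, the average over $\{\pm1\}^M$ of a function that is $\lambda$-strongly convex in $\ell_\infty$ exceeds its value at the origin by at least $\lambda M/2$. This forces $\lambda\lesssim1/M$, so $\kappa\approx M^2$ and the lower bound is only $\sqrt\kappa$. The strong convexity must therefore be adapted to the solution without revealing it.

Let $k\ge2$ and $S\ge1$ be integers, and let $M=2^k$ and $N=SM$. Split $x\in\R^N$ into consecutive blocks $x^{(1)},\dots,x^{(S)}$ of length $M$, and define
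\[
\nrm{x}_\circ^2=\sum_{s=1}^S\nrm{x^{(s)}}_\infty^2,\qquad\eta=\frac{4^{-S}}{576kN^2}.
\]
Let $x^\circ$ equal $2^{1-s}$ on block $s$. The main case is $S=1$, where the norm is $\ell_\infty$. Larger $S$ supplies the factor $\log\frac\Delta\epsilon$.

\begin{theorem}\label{thm:chain}
There is a function $r:\R^N\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] It is $\frac1{9k}$-strongly convex and $128k^2M$-smooth with respect to $\nrm{\cdot}_\circ$.
\item[(b)] For each $j\le N$ there is a function $r_j$ such that, whenever $|x_i|<\eta$ for all $i\ge j$,
\[
r(x)=r_j(x_1,\dots,x_j)+\frac12\sum_{i>j}x_i^2\qquad\text{and}\qquad|\partial_jr(x)-x_j|\le48k.
\]
\item[(c)] $r(0)\le19k$ and $r(x^\circ)\le\frac{4^{-S}}{144k}$. If $|x_N|<\eta$, then $r(x)-r(x^\circ)\ge\frac{4^{-S}}{72k}$.
\item[(d)] $\nrm{\nabla r(x)}_2\le55k(\sqrt N+\nrm{x}_2)$ for all $x$.
\end{enumerate}
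\end{theorem}

The proof is in Appendix \ref{app:chain}. It starts from the dyadic decomposition behind the Rademacher--Menshov inequality. Each coordinate is a sum of at most $k$ increments across dyadic intervals. The sum of the squared increments is therefore $\Omega(1/k)$-strongly convex in $\ell_\infty$, and it is small on constant sequences. It is not a chain, because a drop of size $u$ across a long interval pulls on the far endpoint and reveals it.

We redirect this pull. The increments are taken on a latent non-negative copy $y$ of $x$, and each squared drop $u^2$ is replaced by $P^2+(P-u)^2$ with a new latent variable $P$. This keeps the curvature in $u$. A third term makes $P$ at least about $u$, and among the untouched coordinates of the interval it acts only on the first. The force on the far endpoint now points downward, where the constraint $y\ge0$ absorbs it. For an interval of length $m$, the third term needs smoothness only $O(km)$, and the total length of the intervals is $O(kM)$.

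\section{The Optimality of Restarting for Oracle Complexity}\label{sec:oracle}

Let $\mathcal M^S_{\Gamma,d}$ be the space of $S$-tuples of $\Gamma\times d$ matrices with the norm $\nrm{w}^2=\sum_s\nrm{w^{(s)}}_\op^2$. Its distortion is at most $\Gamma$ for every $d$, which leaves room to hide the chain. For $S=1$ the norm is the operator norm.

\begin{theorem}\label{thm:smooth}
Let $\kappa\ge C$, let $\Gamma\le\kappa/\log^5\kappa$ be a positive integer, and let $\epsilon\le\Delta/\kappa$ and $1\le S\le\frac14\log_2\frac\Delta\epsilon$. Fix $\sigma$, $b$ and $T$. Let $W\subset\mathcal M^S_{\Gamma,d}$ be a ball around the origin with any sufficiently large radius, and then let $d$ be sufficiently large. Suppose an algorithm has error at most $\epsilon$ whenever Assumption \ref{as:smooth} holds.
\begin{enumerate}
\item[(i)] If it uses the local oracle, then $\displaystyle T\ge\frac{c\,S\sqrt{\Gamma\kappa}}{\log^2\kappa}$.
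\item[(ii)] If it uses the stochastic oracle and $S=1$, then $\displaystyle T\ge\frac{c\,\Gamma\sigma^2}{\lambda\epsilon b\log^5\kappa}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:smooth}. An exact gradient is a valid answer of the stochastic oracle, so (i) applies to that oracle too. Taking the largest admissible number of rows and the largest $S$, and comparing with \eqref{eq:upper}, gives the following.

\begin{corollary}\label{cor:smooth}
Let $\kappa\ge C$, $1\le\Gamma\le\kappa$ and $\epsilon\le\Delta/\kappa$. In the worst case over domains and norms of distortion at most $\Gamma$, the number of iterations needed under Assumption \ref{as:smooth} with the stochastic oracle is
\[
\sqrt{\Gamma\kappa}\,\log\frac\Delta\epsilon+\frac{\Gamma\sigma^2}{\lambda\epsilon b}
\]
up to a factor polylogarithmic in $\kappa$, and restarting attains it. The worst case over all norms is $\Gamma=\kappa$.
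\end{corollary}

Steepest descent in the given norm needs $O(\kappa\log\frac\Delta\epsilon)$ exact gradients. In the worst norm, then, momentum, randomization and parallel queries gain at most logarithmic factors over it. Higher derivatives do not help either, although any two Hessians of our objective satisfy $\nabla^2L(w)\preceq\kappa\nabla^2L(w')$. This is the stability condition used by \citet{ksj18} to analyze Newton's method.

For Lipschitz objectives, the geometry changes the exponent of $\epsilon$ itself.

\begin{theorem}\label{thm:lip}
Let $Q\ge C$.
\begin{enumerate}
\item[(i)] For every norm of distortion at most $\Gamma$ and every $W$, restarted dual averaging reaches error $\epsilon$ under Assumption \ref{as:lip} with $CQ\min\{\Gamma,\sqrt Q\}$ subgradients.
\item[(ii)] Let $\Gamma\le\sqrt Q/\log^4Q$ be a positive integer, and fix $b$ and $T$. For sufficiently large $d$, there is an operator-norm ball $W\subset\R^{\Gamma\times d}$ on which every algorithm that uses the local oracle and has error at most $\epsilon$ under Assumption \ref{as:lip} satisfies $T\ge c\,\Gamma Q/\log Q$.
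\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lip}. The best error that can be guaranteed in every norm is thus $G^2/(\lambda T^{2/3})$, up to logarithms. This separates optimization from learning: for $G$-Lipschitz, $\lambda$-strongly convex losses, the empirical risk minimizer on $n$ samples has error $O(G^2/(\lambda n))$ in every norm \citep{ssss09}.

There is a similar separation online. Following the leader has regret $O(\frac{G^2}\lambda\log T)$ in every norm \citep{sk08}. By presenting our objective in every round and averaging the iterates, we see that a learner that observes only gradients can be forced to suffer regret $\tilde\Omega(\frac{G^2}\lambda T^{1/3})$.

Finally, the same chain covers the norms between the Euclidean and operator norms.

\begin{theorem}\label{thm:p}
Let $\kappa\ge C$ and $\epsilon\le\Delta/\kappa$. In the worst case over dimensions and domains, reaching error $\epsilon$ under Assumption \ref{as:smooth} requires
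\[
T\ge c\,\big(\kappa/\log^4\kappa\big)^{p/(p+2)}
\]
in each of the following cases: (i) the Schatten-$p$ norm with $2\le p\le\infty$, for randomized algorithms with the local oracle and any $b$; (ii) the $\ell_p$ norm with $2\le p\le6$, for deterministic algorithms that observe one value and gradient per iteration.
\end{theorem}

The proof is in Appendix \ref{app:p}. Restarting the optimal convex methods for these norms \citep{nn85,dgj18} takes $O_p(\kappa^{p/(p+2)}\log\frac\Delta\epsilon)$ iterations, so the exponent is tight.

\section{The Suboptimality of Restarting for Sample Complexity}\label{sec:samples}

The conjecture allows other measures of time, and we now count samples. As in \citet{ws21}, let $L(w)=\E\,\ell(w;z)$, where each $\ell(\cdot;z)$ is non-negative, convex and $H$-smooth on the whole space. Only $L$ is assumed to be strongly convex. In Euclidean space, those authors showed that the statistical error with $n$ samples is of order $HL^*/(\lambda n)$.

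\begin{theorem}\label{thm:samples}
Consider losses as above.
\begin{enumerate}
\item[(i)] In every norm, if Assumption \ref{as:smooth} holds, $n\ge C$ and $n\ge C\kappa^8\log^2n$, then a single-pass method that evaluates at most two gradients of each of $n$ samples guarantees
\[
\E L(\hat w)-L^*\le C\left(\frac{HL^*}{\lambda n}+\frac\Delta{n^2}\right).
\]
\item[(ii)] Take $\ell_\infty$ on $\R^\Gamma$, or the operator norm on $\R^{\Gamma\times d}$ with $d\ge\Gamma$. Let $\kappa\ge\max\{8,\Gamma\}$, $L^*>0$ and $\epsilon<\Delta$. For every learning rule for the convex problem and every $\theta>1$, the number of samples \eqref{eq:restart} is at least $\displaystyle\frac{\Gamma}{256}\cdot\frac{HL^*}{\lambda\epsilon}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:samples}. The condition $\kappa\ge\Gamma$ ensures that strongly convex instances exist. For small $\epsilon$, the method in (i) uses $O(HL^*/(\lambda\epsilon))$ samples, so restarting loses a factor of order $\Gamma$, which can be as large as $\kappa$.

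The method fixes a single estimate of the gradient and minimizes $L$ tilted by the error of that estimate. The effect of a fixed tilt is controlled by the strong convexity of $L$ alone. The geometry affects only the cost of carrying out the minimization, and the second gradient per sample makes this cost a lower-order term. Theorem \ref{thm:smooth}(ii) shows that unbiased gradients of bounded variance do not suffice for such a result.

\section{Conclusion}

We determined the oracle complexity of strongly convex optimization, up to logarithmic factors, for the operator norm in high dimension and in the worst case over norms. None of the three Euclidean rates survives, and restarting is optimal in each case. The conjecture of \citet{ws21} nevertheless fails by a polynomial factor when time is measured in samples.

Several questions remain open. We have not proved optimality norm by norm. In particular, the $\ell_p$ norms with $p>6$ do not leave enough dimensions for our way of hiding the chain. Our randomized lower bounds assume a bounded domain, although in Theorem \ref{thm:smooth} its radius can be arbitrarily large. Finally, the oracle in Theorem \ref{thm:smooth}(ii) is not the gradient of a smooth convex loss. We do not know whether the factor $\Gamma$ is necessary for such losses when each sample may be differentiated only once.

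\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{acdfsw23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Bernstein and Newhouse(2024)]{bn24} J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
\bibitem[Carmon et~al.(2020)]{cdhs20} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[d'Aspremont et~al.(2018)]{dgj18} A.~d'Aspremont, C.~Guzm\'an, and M.~Jaggi. Optimal affine-invariant smooth minimization algorithms. \emph{SIAM Journal on Optimization}, 2018.
\bibitem[Diakonikolas and Guzm\'an(2020)]{dg20} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{Journal of Machine Learning Research}, 2020.
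\bibitem[Diakonikolas and Guzm\'an(2024)]{dg24} J.~Diakonikolas and C.~Guzm\'an. Complementary composite minimization, small gradients in general norms, and applications. \emph{Mathematical Programming}, 2024.
\bibitem[Dragomir et~al.(2022)]{dtab22} R.-A.~Dragomir, A.~Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Mathematical Programming}, 2022.
\bibitem[Frostig et~al.(2015)]{fgks15} R.~Frostig, R.~Ge, S.~Kakade, and A.~Sidford. Competing with the empirical risk minimizer in a single pass. In \emph{COLT}, 2015.
\bibitem[Ghadimi and Lan(2013)]{gl13} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. \emph{SIAM Journal on Optimization}, 2013.
\bibitem[Guzm\'an and Nemirovski(2015)]{gn15} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
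\bibitem[Jiang and Pananjady(2026)]{jp26} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem[Juditsky and Nesterov(2014)]{jn14} A.~Juditsky and Y.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems}, 2014.
\bibitem[Karimireddy et~al.(2018)]{ksj18} S.~P.~Karimireddy, S.~Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem[Lan(2012)]{lan12} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 2012.
\bibitem[Nemirovskii and Nesterov(1985)]{nn85} A.~Nemirovskii and Y.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Computational Mathematics and Mathematical Physics}, 1985.
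\bibitem[Nesterov(2009)]{nes09} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 2009.
\bibitem[Roulet and d'Aspremont(2020)]{rd20} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM Journal on Optimization}, 2020.
\bibitem[Shalev-Shwartz and Kakade(2008)]{sk08} S.~Shalev-Shwartz and S.~Kakade. Mind the duality gap: Logarithmic regret algorithms for online optimization. In \emph{NIPS}, 2008.
\bibitem[Shalev-Shwartz et~al.(2009)]{ssss09} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.
\bibitem[Vershynin(2018)]{ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Woodworth and Srebro(2016)]{ws16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.
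\bibitem[Woodworth and Srebro(2021)]{ws21} B.~Woodworth and N.~Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.
\bibitem[Woodworth et~al.(2021)]{wbss21} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:chain}}\label{app:chain}

\paragraph{The construction}
For $e\in\{1,\dots,N\}$, let $m_e$ be the largest power of two that divides $e$ and is at most $M$. Put $a(e)=e-m_e$ and $I_e=\{a(e)+1,\dots,e\}$. We use three facts about these intervals.
\begin{itemize}
\item Each lies in one block. There are $k+1$ possible lengths, and intervals of equal length are disjoint.
\item The lengths within one block sum to $kM/2+M\le kM$.
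\item From any $e$ in block $s$, at most $k$ applications of $a$ lead to $(s-1)M$.
\end{itemize}
The latent variables are $y\in[0,1]^N$ and $P\in\R^N$, and we fix $y_0=2$. Let $u_e=\frac12y_{a(e)}$ if $M$ divides $a(e)$, and $u_e=y_{a(e)}$ otherwise. In both cases $u_e\in[0,1]$. Write $\bar x_i=x_i+2i\eta$, and define $v_e\in\R^{I_e}$ by
\[
v_{e,i}=u_e-\beta_{e,i}P_e-\bar x_i,\qquad\beta_{e,i}=\frac14+\frac{i-a(e)}{4m_e}\in\Big[\frac14,\frac12\Big].
\]
With $\nrm{\cdot}_k$ the $\ell_k$ norm and $v_+$ the positive part of $v$, set
\begin{gather*}
\Phi(x,y,P)=\frac12\nrm{x-y}_2^2+4N\eta\sum_{i=1}^Ny_i+\sum_{e=1}^N\Big[\frac12P_e^2+\frac12(P_e-u_e+y_e)^2+16m_e\nrm{(v_e)_+}_k^2\Big],\\
r(x)=\min_{y\in[0,1]^N,\ P\in\R^N}\Phi(x,y,P).
\end{gather*}
The function $\Phi$ is non-negative, jointly convex and continuously differentiable. It is strongly convex in $(y,P)$, so the minimizer exists and is unique.

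Let $f_e$ be the gradient of $v\mapsto16m_e\nrm{v_+}_k^2$ at $v_e$, padded with zeros to a vector in $\R^N$. Its entries are non-negative, and $f_{e,i}=0$ unless $v_{e,i}>0$. Its $\ell_{k/(k-1)}$ norm is $32m_e\nrm{(v_e)_+}_k$, so
\begin{equation}\label{eq:force}
\nrm{f_e}_1\ge32m_e\max_iv_{e,i}.
\end{equation}
At the minimizer, stationarity in $P_e$ gives
\begin{equation}\label{eq:stationary}
2P_e-u_e+y_e=\sum_i\beta_{e,i}f_{e,i}\ge\tfrac14\nrm{f_e}_1.
\end{equation}

\paragraph{Part (a), strong convexity}
Consider a displacement $(h,\zeta,\varpi)$ of $(x,y,P)$, with $\zeta_0=0$. Let $\delta_e$ be the resulting change in $y_e-u_e$. The function $\Phi$ is a convex function plus the quadratic form whose value at this displacement is
\[
q=\tfrac12\big(\nrm{h-\zeta}_2^2+\nrm{\varpi}_2^2+\nrm{\varpi+\delta}_2^2\big)\ge\tfrac12\big(\nrm{h-\zeta}_2^2+\tfrac12\nrm{\delta}_2^2\big).
\]
For $e$ in block $s$, the entry $\zeta_e$ equals $\frac12\zeta_{(s-1)M}$ plus at most $k$ distinct entries of $\delta^{(s)}$. Therefore $\nrm{\zeta^{(s)}}_\infty\le\frac12\nrm{\zeta^{(s-1)}}_\infty+\sqrt k\nrm{\delta^{(s)}}_2$, where $\zeta^{(0)}=0$. Taking the $\ell_2$ norm over $s$ gives $\nrm{\zeta}_\circ\le2\sqrt k\nrm{\delta}_2$. By Cauchy--Schwarz,
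\[
\nrm{h}_\circ^2\le\big(\nrm{h-\zeta}_2+2\sqrt k\nrm{\delta}_2\big)^2\le(1+8k)\cdot2q\le18kq.
\]
Given $x$ and $x'$, evaluate $\Phi$ at the convex combination of these points and their minimizing latent variables. This gives
\[
r(tx+(1-t)x')\le tr(x)+(1-t)r(x')-\frac{t(1-t)}{18k}\nrm{x-x'}_\circ^2.
\]

\paragraph{Part (a), smoothness}
For $k\ge2$, the function $\frac12\nrm{\cdot}_k^2$ is $(k-1)$-smooth in $\ell_k$. The function $\frac12\nrm{v_+}_k^2=\min_{v'\ge0}\frac12\nrm{v+v'}_k^2$ inherits its quadratic upper bound. Also $\nrm{h_{I_e}}_k\le2\nrm{h_{I_e}}_\infty$, because $m_e\le2^k$. If $(y,P)$ is the minimizer at $x$, then
\begin{align*}
r(x+h)\le\Phi(x+h,y,P)&\le r(x)+\inner{\nabla_x\Phi}{h}+\Big(\frac M2+64(k-1)kM\Big)\nrm{h}_\circ^2\\
&\le r(x)+\inner{\nabla_x\Phi}{h}+64k^2M\nrm{h}_\circ^2.
\end{align*}
Since $r$ is convex, it is differentiable and $128k^2M$-smooth, with
\begin{equation}\label{eq:grad}
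\nabla r(x)=x-y-\sum_ef_e.
\end{equation}

\paragraph{Part (b)}
Suppose $|x_i|<\eta$ for all $i\ge j$. Then $0\le\bar x_j\le\bar x_i$ for $i\ge j$, and $\bar x_j\le(2N+1)\eta$.

Consider the \emph{reduced problem} in which $y_i$ is fixed to $0$ for all $i\ge j$, and the entries $v_{e,i}$ with $i>j$ are deleted. Its optimal value has the form $r_j(x_1,\dots,x_j)+\frac12\sum_{i>j}x_i^2$. Its minimizer $(y,P)$ satisfies \eqref{eq:force} and \eqref{eq:stationary} for the remaining entries. We show that $(y,P)$ also minimizes $\Phi(x,\cdot,\cdot)$.

We first check that every deleted entry is non-positive. If $e<j$, nothing is deleted. If $a(e)\ge j$, then $u_e=y_e=0$ and all entries are deleted, so $P_e=0$ and $v_{e,i}=-\bar x_i\le0$. The remaining case is $a(e)<j\le e$. Here $y_e=0$, so \eqref{eq:force} and \eqref{eq:stationary} give
\[
P_e\ge0\qquad\text{and}\qquad v_{e,j}\le\frac{\nrm{f_e}_1}{32m_e}\le\frac{P_e}{4m_e}.
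\]
For $i\in I_e$ with $i>j$, it follows that $v_{e,i}\le v_{e,j}-P_e/(4m_e)\le0$. We also obtain $u_e=v_{e,j}+\beta_{e,j}P_e+\bar x_j\le\frac34P_e+\bar x_j$. So for every $e\ge j$,
\begin{equation}\label{eq:down}
P_e-u_e\ge-\bar x_j.
\end{equation}

Non-positive entries affect neither the value nor the gradient of $\nrm{v_+}_k^2$. The optimality conditions for $P$ and $y_1,\dots,y_{j-1}$ therefore carry over to the full problem. For $i\ge j$, the intervals with $a(e)=i$ contribute nothing to $\partial\Phi/\partial y_i$, so by \eqref{eq:down},
\[
\frac{\partial\Phi}{\partial y_i}=-x_i+4N\eta+(P_i-u_i)\ge4N\eta-\eta-(2N+1)\eta\ge0.
\]
This is the optimality condition at $y_i=0$, and the formula for $r$ follows.

By \eqref{eq:grad}, $\partial_jr(x)-x_j=-\sum_ef_{e,j}$. If $f_{e,j}>0$, then $v_{e,j}>0$, so $P_e<4u_e\le4$. Then \eqref{eq:stationary} gives $f_{e,j}\le8P_e\le32$. At most $k+1$ intervals contain $j$, and $32(k+1)\le48k$.

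\paragraph{Part (c)}
At $x=0$, take $y=0$, take $P_e=4$ for the $k+1$ indices with $a(e)=0$, and take $P_e=0$ otherwise. All $v_{e,i}$ are non-positive, so $r(0)\le12.5(k+1)\le19k$.

At $x^\circ$, take $y=x^\circ$ and $P=0$. Then $u_e=y_e$ and $v_{e,i}=-2i\eta$, so $r(x^\circ)\le4N^2\eta=4^{-S}/(144k)$.

If $|x_N|<\eta$, then $\nrm{x-x^\circ}_\circ\ge2^{-S}$. Strong convexity and the non-negativity of $r$ at the midpoint give $r(x)+r(x^\circ)\ge4^{-S}/(36k)$. Subtracting $2r(x^\circ)$ proves the claim.

\paragraph{Part (d)}
If $f_e\ne0$, then some $v_{e,i}$ is positive, so $P_e\le4(1+\nrm{x_{I_e}}_2)$. By \eqref{eq:stationary}, $\nrm{f_e}_2\le\nrm{f_e}_1\le36(1+\nrm{x_{I_e}}_2)$. Intervals of one length are disjoint, so the sum of their vectors $f_e$ has $\ell_2$ norm at most $36(\sqrt N+\nrm{x}_2)$. The claim follows from \eqref{eq:grad} and $1+36(k+1)\le55k$.\qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

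We first embed the chain in $\mathcal M^S_{\Gamma,d}$. Throughout, $\Gamma\le M$.

\begin{lemma}\label{lem:frame}
There is a universal constant $C_0\ge1$ for which one can find unit vectors $\phi_1,\dots,\phi_M\in\R^\Gamma$ such that, for all $x\in\R^M$,
\[
\Big\lVert\sum_ix_i^2\phi_i\phi_i^\top\Big\rVert_\op\le C_0k\big(\nrm{x}_\infty^2+\nrm{x}_2^2/\Gamma\big).
\]
\end{lemma}
\begin{proof}
Draw the $\phi_i$ independently and uniformly from $\{\pm\Gamma^{-1/2}\}^\Gamma$. A random $\Gamma\times\Gamma$ sign matrix has operator norm at most $C(\sqrt\Gamma+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.4.5]{ver18}. Take $t^2=\Gamma\log M+1$ and a union bound over at most $M^\Gamma$ sets. For some outcome, $\nrm{\sum_{i\in I}\phi_i\phi_i^\top}_\op\le C_0k$ for every set $I$ of at most $\Gamma$ indices.

Sort the $x_i^2$ in decreasing order and split them into groups of size $\Gamma$. The maximum of each group after the first is at most the average of the preceding group. So the group maxima sum to at most $\nrm{x}_\infty^2+\nrm{x}_2^2/\Gamma$.
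\end{proof}

Use the same vectors $\phi_i$ in every block, and let $\nu_1,\dots,\nu_N\in\R^d$ be uniformly random orthonormal vectors. For $i$ in block $s$, let $U_i\in\mathcal M^S_{\Gamma,d}$ have $\phi_i\nu_i^\top$ as its $s$th matrix and zeros elsewhere. The $U_i$ are orthonormal, and $\nrm{U_i}_*=1$. Define
\[
x_i(w)=\inner{U_i}{w},\qquad w_\perp=w-\sum_ix_i(w)U_i,\qquad w^\circ=\sum_ix_i^\circ U_i,
\]
and let
\[
F(w)=r(x(w))+\tfrac12\nrm{w_\perp}_2^2.
\]

\begin{lemma}\label{lem:embed}
$F$ is $129k^2M$-smooth and $\lambda_0$-strongly convex, where $\lambda_0=\Gamma/(36C_0k^2M)$. Its condition number is therefore at most $C_1k^4M^2/\Gamma$ for a universal constant $C_1\ge1$.
\end{lemma}
\begin{proof}
For any $h$, we have $\nrm{x(h)}_\circ\le\nrm{h}$ and $\nrm{h_\perp}_2^2\le\Gamma\nrm{h}^2\le M\nrm{h}^2$. With Theorem \ref{thm:chain}(a), this gives the smoothness.

Within a block, $\nrm{\sum_ix_i\phi_i\nu_i^\top}_\op^2=\nrm{\sum_ix_i^2\phi_i\phi_i^\top}_\op$. By Lemma \ref{lem:frame}, writing $x=x(h)$,
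\begin{equation}\label{eq:norm}
\nrm{h}^2\le2C_0k\big(\nrm{x}_\circ^2+\nrm{x}_2^2/\Gamma+\nrm{h_\perp}_2^2\big).
\end{equation}
Since $\nrm{x}_2^2\le M\nrm{x}_\circ^2$, the right side is at most $4C_0k\frac M\Gamma(\nrm{x}_\circ^2+\nrm{h_\perp}_2^2)$. By Theorem \ref{thm:chain}(a), $F$ is $\frac1{9k}$-strongly convex for the norm $(\nrm{x}_\circ^2+\nrm{h_\perp}_2^2)^{1/2}$, which gives $\lambda_0$.
\end{proof}

\begin{lemma}\label{lem:hide}
Suppose the oracle tosses an independent coin with heads probability $\pi$ for each query. Suppose also that, for each $J<N$ and whenever $|x_i(w)|<\eta$ for all $i>J$, its answer at $w$ is a fixed function of $(J,w,U_1,\dots,U_J)$ on tails and of $(J,w,U_1,\dots,U_{J+1})$ on heads. Let all queries and the output satisfy $\nrm{w}_2\le R$, and let $d\ge N+4(bT+1)NR^2/\eta^2$. If $T<N$ or $\pi bT\le N/4$, then $|x_N(\hat w)|<\eta$ with probability at least $1/2$.
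\end{lemma}
\begin{proof}
Treat the output as a query in iteration $T+1$. Let $J_t$ be the number of iterations before $t$ that contain a head, capped at $N$. Consider a surrogate run that answers iteration $t$ using the fixed functions with $J=J_t$, extended arbitrarily to all $w$. If $J_t=N$, it uses the true answers.

In this run, the queries of iteration $t$ are determined by the algorithm's randomness, the coins and $\nu_1,\dots,\nu_{J_t}$. Given these, each $\nu_i$ with $i>J_t$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. So $\E x_i(w)^2\le R^2/(d-N)$ for each such query $w$. By Markov's inequality and a union bound, with probability at least $3/4$ every query of every iteration $t$ has $|x_i(w)|<\eta$ for all $i>J_t$. On this event the surrogate and true runs coincide, by induction on $t$.

If $T<N$, then $J_{T+1}<N$ surely. If $\pi bT\le N/4$, then $J_{T+1}<N$ with probability at least $3/4$, by Markov's inequality. A final union bound completes the proof.
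\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $M$ be the largest power of two that is at most $\sqrt{\Gamma\kappa/C_1}/\log_2^2\kappa$. Because $\kappa$ is large and $\Gamma\le\kappa/\log^5\kappa$, we have $M\ge\max\{4,\Gamma\}$ and $k\le\log_2\kappa$. So $F$ has condition number at most $\kappa$. For $\alpha>0$, let
\begin{equation}\label{eq:scale}
L(w)=\alpha F(w/\rho),\qquad\rho^2=\alpha\lambda_0/\lambda.
\end{equation}
Then $L$ is $\lambda$-strongly convex and $H$-smooth, and $L(0)-L^*\le19k\alpha$. Its gradients are those of $F$ multiplied by $\sqrt{\alpha\lambda/\lambda_0}$.

Take $W$ large enough to contain $\rho w^\circ$, whose Euclidean norm does not depend on $d$. We describe queries in the variable $w/\rho$. Whenever Lemma \ref{lem:hide} applies, Theorem \ref{thm:chain}(c) shows that the error, averaged over the $\nu_i$, is at least
\begin{equation}\label{eq:error}
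\frac{\alpha\,4^{-S}}{144k}.
\end{equation}
The same bound then holds for some fixed choice of the $\nu_i$.

\emph{Part (i).} On the open set where $|x_i(w)|<\eta$ for all $i>J$, Theorem \ref{thm:chain}(b) gives
\[
F(w)=r_{J+1}(x_1,\dots,x_{J+1})+\frac12\nrm{w}_2^2-\frac12\sum_{i\le J+1}x_i^2.
\]
The local oracle therefore satisfies Lemma \ref{lem:hide} with $\pi=1$. Take $\alpha=\Delta/(19k)$, and note that $4^{-S}\ge\sqrt{\epsilon/\Delta}$. If $T<SM$, then \eqref{eq:error} is at least $\sqrt{\Delta\epsilon}/(2736k^2)\ge\epsilon\sqrt\kappa/(2736k^2)>\epsilon$. So $T\ge SM$.

\emph{Part (ii).} Let $S=1$ and $\alpha=1152k\epsilon$. Then \eqref{eq:error} equals $2\epsilon$, and $19k\alpha\le\kappa\epsilon\le\Delta$.

Given $w$, let $x=x(w)$, and let $j\le M+1$ be the least index such that $|x_i|<\eta$ for all $i\ge j$. Let $x^-$ be $x$ with the entries $i\ge j$ set to zero. Define
\[
g^-=w+\sum_{i<j}\big(\partial_ir(x^-)-x_i\big)U_i,\qquad g=g^-+\frac{\mathbf 1\{\text{heads}\}}{\pi}\big(\nabla F(w)-g^-\big).
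\]
The vector $g$ is unbiased. By Theorem \ref{thm:chain}(b), $\nabla F(w)=w+\sum_{i\le\min\{j,M\}}(\partial_ir(x)-x_i)U_i$. If $|x_i|<\eta$ for all $i>J$, then $j\le J+1$ and $j$ is determined by $x_1,\dots,x_J$. So this oracle satisfies Lemma \ref{lem:hide}. By Theorem \ref{thm:chain}(a) and (b),
\[
\nrm{\nabla F(w)-g^-}_*\le\nrm{\nabla r(x)-\nabla r(x^-)}_1+48k\le128k^2M\eta+48k\le49k.
\]
After the scaling \eqref{eq:scale}, the variance is at most $\frac{1-\pi}\pi\cdot\frac{\alpha\lambda}{\lambda_0}(49k)^2$. It is at most $\sigma^2$ for $\pi=\min\{1,\,Ck^5M\lambda\epsilon/(\Gamma\sigma^2)\}$. Error at most $\epsilon$ therefore requires
\[
T>\frac M{4\pi b}\ge\frac{c\,\Gamma\sigma^2}{k^5\lambda\epsilon b}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lip}}\label{app:lip}

\paragraph{The upper bound}
Suppose a compact convex set carries a continuous $1$-strongly convex function whose range has length $\Omega$. Dual averaging with this prox-function minimizes any $G$-Lipschitz convex function on the set to accuracy $CG\sqrt{\Omega/T}$ \citep{nes09}.

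Under Assumption \ref{as:lip}, $\frac\lambda2\nrm{w-w^*}^2\le L(w)-L^*\le G\nrm{w-w^*}$, so every point has error at most $\epsilon_0=2G^2/\lambda$. Let $\epsilon_t=2^{-t}\epsilon_0$. Stage $t$ starts from a point $w_{t-1}$ of error at most $2\epsilon_t$, so $w^*$ lies in
\[
W_t=\{w\in W:\nrm{w-w_{t-1}}\le B_t\},\qquad B_t=2\sqrt{\epsilon_t/\lambda}.
\]
Run dual averaging on $W_t$ with a prox-function whose range is within a factor of two of the smallest possible. This choice depends only on $W_t$ and the norm, so it requires no queries.

Both $\frac12\nrm{w-w_{t-1}}_2^2$ and $L/\lambda$ are $1$-strongly convex on $W_t$. Hence $\Omega\le\min\{\Gamma B_t^2,\,4GB_t/\lambda\}$. With $Q_t=G^2/(\lambda\epsilon_t)\ge1$, the stage reaches error $\epsilon_t$ in $CQ_t\min\{\Gamma,\sqrt{Q_t}\}$ steps. These costs grow geometrically, and the last stage has $Q_t\le2Q$.

\paragraph{The lower bound}
We use the objects of Appendix \ref{app:smooth} with $S=1$, and we suppose for now that $M\ge k^5\Gamma^3$. Let $\tau=9k\Gamma/(2M)$, and define
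\[
F_0(w)=\max_{i\le M}\big(1-x_i(w)-2i\eta\big)_++\frac1{4M}\nrm{w}_2^2+\tau F(w)
\]
on the ball $\nrm{w}^2\le2C_0kM/\Gamma$. This ball contains $w^\circ$ by Lemma \ref{lem:frame}, and its points satisfy $\nrm{w}_2\le R=\sqrt{2C_0kM}$.

The last two terms of $F_0$ are together $1$-strongly convex for the squared norm $\frac\Gamma{2M}(\nrm{x}_2^2/\Gamma+\nrm{x}_\infty^2+\nrm{h_\perp}_2^2)$, where $x=x(h)$. By \eqref{eq:norm}, $F_0$ is $\lambda_1$-strongly convex with $\lambda_1=\Gamma/(4C_0kM)$.

The first term is $1$-Lipschitz, and $\nrm{\cdot}_*\le\sqrt\Gamma\nrm{\cdot}_2$. By Theorem \ref{thm:chain}(d), the Lipschitz constant of $F_0$ on the ball is at most
\[
1+\sqrt\Gamma\Big(\frac R{2M}+56k\tau(\sqrt M+R)\Big)\le1+C\sqrt{k^5\Gamma^3/M}\le G_0
\]
for a universal constant $G_0$.

We have $F_0(w^\circ)\le\frac14+\frac\tau{576k}\le\frac14+\frac1{128}$. If $|x_M(w)|<\eta$, then $F_0(w)\ge1-3M\eta$, so such a point has error at least $\frac12$.

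If $|x_i(w)|<\eta$ for all $i>J$, then the terms of the maximum with $i>J+1$ are at most the term $J+1$. The local oracle for $F_0$ therefore satisfies Lemma \ref{lem:hide} with $\pi=1$, and any algorithm with $T<M$ has expected error at least $\frac14$.

Now let $L(w)=8\epsilon F_0(w/\rho)$ with $\rho^2=8\epsilon\lambda_1/\lambda$, on the ball scaled by $\rho$. This function is $\lambda$-strongly convex, its Lipschitz constant is at most $G_0\sqrt{32C_0kM\lambda\epsilon/\Gamma}$, and $T<M$ gives error at least $2\epsilon$.

Choose $M$ as the largest power of two that is at most $\Gamma Q/(64C_0G_0^2\log_2Q)$. Then $k\le2\log_2Q$, so $L$ is $G$-Lipschitz. Since $Q$ is large and $\Gamma\le\sqrt Q/\log^4Q$, the conditions $k\ge2$ and $M\ge k^5\Gamma^3$ hold as well. So $T\ge M\ge c\,\Gamma Q/\log Q$.\qed

\section{Proof of Theorem \ref{thm:p}}\label{app:p}

In each case we give a function built from the chain with $S=1$ that has condition number at most $Ck^4M^{1+2/p}$ and initial gap at most $19k$. On this function, any algorithm with $T<M$ will have error at least $1/(576k)$. We then take the largest power of two $M$ with $CM^{1+2/p}\log_2^4\kappa\le\kappa$, and rescale as in \eqref{eq:scale} with $\alpha=\Delta/(19k)$. The error then exceeds $\Delta/\kappa$, which proves the theorem.

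\paragraph{Schatten norms}
Use $F$ with $\Gamma=M$. For matrices with $M$ rows, the Schatten-$p$ norm lies between $\nrm{\cdot}_\op$ and $M^{1/p}\nrm{\cdot}_\op$. By Lemma \ref{lem:embed}, the condition number is at most $C_1k^4M^{1+2/p}$. The error bound is the one in the proof of Theorem \ref{thm:smooth}(i).

\paragraph{The $\ell_p$ norms}
Split $d=2M^2$ coordinates into $M$ groups of size $2M$. Let $w_1,\dots,w_{T+1}$ be the queries followed by the output. For each $i$, once $w_{\min\{i,T+1\}}$ has been chosen, consider the polytope of vectors in $[-1,1]^d$ that are supported on group $i$ and orthogonal to all points chosen so far. Let $\nu_i$ be one of its vertices. There are at most $M$ orthogonality constraints, so at least $M$ entries of $\nu_i$ equal $\pm1$. Define
\[
x_i(w)=\frac{\inner{\nu_i}{w}}{\nrm{\nu_i}_2^2},\qquad w_\perp=w-\sum_ix_i(w)\nu_i,\qquad F_p(w)=r(x(w))+\frac\mu2\nrm{w_\perp}_2^2,\qquad\mu=\frac{d^{-2/p}}{9k}.
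\]
Since $x_i(w_t)=0$ for $i\ge t$, Theorem \ref{thm:chain}(b) shows that the value and gradient at $w_t$ depend only on $\nu_1,\dots,\nu_t$. The construction is therefore consistent. The output has $x_M=0$, so its error is at least $1/(288k)$.

We have $\nrm{x(h)}_\infty\le2M^{-1/p}\nrm{h}_p$ and $\nrm{h_\perp}_2^2\le d^{1-2/p}\nrm{h}_p^2$. So $F_p$ is $(512k^2M^{1-2/p}+\mu d^{1-2/p})$-smooth. Also $\nrm{h}_p\le d^{1/p}\nrm{x(h)}_\infty+\nrm{h_\perp}_2$, so $F_p$ is $\frac\mu2$-strongly convex. Its condition number is at most $C(k^3M^{1+2/p}+M^{2-4/p})$, and $2-\frac4p\le1+\frac2p$ when $p\le6$.\qed

\section{Proof of Theorem \ref{thm:samples}}\label{app:samples}

We use the following standard bound for SGD.

\begin{lemma}\label{lem:sgd}
In the Euclidean norm, let the losses be convex and $H$-smooth, and let their mean $\bar L$ be $\mu$-strongly convex with minimizer $u$. Let $\varsigma^2$ be the second moment of the stochastic gradient at $u$. Then $m$ steps of SGD with stepsize $\gamma\le1/(2H)$ give
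\[
\E\nrm{w_m-u}_2^2\le(1-\gamma\mu)^m\nrm{w_0-u}_2^2+2\gamma\varsigma^2/\mu.
\]
\end{lemma}
\begin{proof}
By co-coercivity, the stochastic gradient at $w$ has second moment at most $4H(\bar L(w)-\bar L(u))+2\varsigma^2$. Also $\inner{\nabla\bar L(w)}{w-u}\ge\bar L(w)-\bar L(u)+\frac\mu2\nrm{w-u}_2^2$. So $\E\nrm{w_{t+1}-u}_2^2\le(1-\gamma\mu)\E\nrm{w_t-u}_2^2+2\gamma^2\varsigma^2$, and the claim follows by induction.
\end{proof}

\paragraph{Part (i)}
Use coordinates \eqref{eq:distortion} with $\Gamma=\kappa$. In the Euclidean norm, the losses are $H$-smooth and $L$ is $\mu$-strongly convex with $\mu=\lambda/\kappa$. Put
\[
K=\frac H\mu=\kappa^2,\qquad m=\lfloor n/3\rfloor,\qquad\gamma=\frac{2\log m}{\mu m},\qquad\tau=\frac{K^2\log m}m.
\]
The conditions on $n$ give $\tau\le m^{-1/2}\le\frac14$ and $K\le\sqrt m$, and hence $\gamma\le1/(2H)$. The method has three phases, each using $m$ fresh samples.
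\begin{enumerate}
\item Run SGD from the origin to obtain $\tilde w$.
\item Compute the average $\hat g$ of $m$ stochastic gradients at $\tilde w$.
\item Run SGD from $\tilde w$ on the losses $\ell(w;z)-\inner{\nabla\ell(\tilde w;z)-\hat g}{w}$ to obtain $\hat w$.
\end{enumerate}

\emph{The first phase.} A non-negative $H$-smooth function satisfies $\nrm{\nabla\ell}_2^2\le\nrm{\nabla\ell}_*^2\le2H\ell$. By Lemma \ref{lem:sgd},
\[
A:=H\,\E\nrm{\tilde w-w^*}_2^2\le\frac{2K\Delta}{m^2}+8\tau L^*,
\]
and smoothness gives $\E L(\tilde w)\le L^*+A$.

\emph{The second phase.} Let $\xi_i=\nabla\ell(\tilde w;z_i)-\nabla L(\tilde w)$, and let $\bar\xi$ be the average of these vectors. The losses of the third phase have mean $L+\inner{\bar\xi}{\cdot}$. Let $u$ be its minimizer, and let $u^{(i)}$ be the minimizer when $\xi_i$ is replaced by zero.

Strong convexity in the original norm gives $\nrm{u-u^{(i)}}\le\nrm{\xi_i}_*/(\lambda m)$. Given $\tilde w$, the vector $\xi_i$ has mean zero and is independent of $u^{(i)}$. So
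\[
X:=\E L(u)-L^*\le\E\inner{\bar\xi}{w^*-u}=\frac1m\sum_{i=1}^m\E\inner{\xi_i}{u^{(i)}-u}\le\frac{\E\nrm{\xi_1}_*^2}{\lambda m}\le\frac{8\kappa(L^*+A)}m.
\]

\emph{The third phase.} The stochastic gradient at $u$ has mean zero, so its second moment is the variance of $\nabla\ell(u;z)-\nabla\ell(\tilde w;z)$. This is at most $H^2\nrm{u-\tilde w}_2^2$. By Lemma \ref{lem:sgd},
\[
H\,\E\nrm{\hat w-u}_2^2\le(m^{-2}+4\tau)H\,\E\nrm{u-\tilde w}_2^2\le5\tau(2A+4KX).
\]
Smoothness and $\nrm{\nabla L(u)}_2^2\le2H(L(u)-L^*)$ imply $L(\hat w)-L^*\le2(L(u)-L^*)+H\nrm{\hat w-u}_2^2$. Combining these bounds,
\[
\E L(\hat w)-L^*\le22X+\frac{10A}{\sqrt m}\le C\Big(\frac{\kappa L^*}m+\frac A{\sqrt m}\Big)\le C\Big(\frac{\kappa L^*}m+\frac\Delta{m^2}\Big).
\]

\paragraph{Part (ii)}
The last stage of \eqref{eq:restart} has $\theta^{-t}\Delta\le\epsilon<\theta^{1-t}\Delta$. Its sample size $n$ must therefore suffice for error $\epsilon$ on every convex instance with a minimizer of norm at most $B=\sqrt{2\epsilon/\lambda}$.

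We apply Assouad's method to $\Gamma$ copies of the one-dimensional instance of \citet[Theorem 4]{ws21}. Write $w_i$ for the $i$th coordinate, or for the $i$th diagonal entry in the matrix case. Draw $s\in\{\pm1\}^\Gamma$ uniformly, and let $\pi=8/\kappa$. With probability $1-\pi$, the loss is identically zero. Otherwise, draw $i$ uniformly, draw $Y\sim\mathcal N(s_i\sqrt HB,\,2L^*/\pi)$, and let $\ell(w)=\frac12(\sqrt Hw_i-Y)^2$. These losses are non-negative, convex and $H$-smooth, and
\[
L(w)=L^*+\frac{\pi H}{2\Gamma}\sum_{i=1}^\Gamma(w_i-s_iB)^2
\]
has a minimizer of norm $B$.

If two sign vectors differ in one entry, the KL divergence between the corresponding laws of $n$ samples is
\[
\frac{n\pi^2HB^2}{\Gamma L^*}=\frac{128n\epsilon}{\Gamma\kappa L^*}.
\]
If $n\le\Gamma\kappa L^*/(256\epsilon)$, this is at most $\frac12$. By Pinsker's inequality, each $\hat w_i$ then satisfies $s_i\hat w_i\le0$ with probability at least $\frac14$. The expected error is at least $\pi HB^2/8=2\epsilon$, so the last stage needs more than $\Gamma\kappa L^*/(256\epsilon)$ samples.\qed

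\end{document}
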